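# A Short Proof of the Cutoff Theorem for Predictive Enforcement

Claude

*Autonomous unpublished manuscript*

**Abstract**

Che, Kim, and Mierendorff characterize optimal enforcement when a hidden two-state Markov chain governs crime and only enforcement reveals it. Their setting has discounting, a linear enforcement cost, and an exogenous crime rate that exceeds this cost in the high state. This paper gives a short, self-contained proof of their full theorem: the cutoff form of the optimal policy, its three regimes, and the comparative statics. A linear differential system yields a convex value function, one identity turns convexity into single crossing, and one explicit equation determines how the cutoff moves.

**Keywords:** predictive enforcement, exponential bandit, hidden Markov chain, cutoff policy, verification

## 1 Introduction

An agency that observes crime only where it patrols is choosing its future data whenever it allocates its officers. If local conditions keep changing, this learning problem never ends. Che, Kim, and Mierendorff (2024, henceforth CKM) model it as a one-armed bandit with a changing state. Their main theorem treats an exogenous crime rate and says that the agency should enforce fully above a cutoff belief and not at all below it. The theorem also locates the cutoff in three regimes and shows how it responds to the crime rate and the cost.

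The statement is simple, but its proof uses twelve lemmas and five propositions. The difficulty is that the value of a detection depends on the entire policy. CKM therefore study a family of differential equations indexed by that value. They construct a solution separately in each regime, verify it in six steps, and obtain the comparative statics by comparing solutions across parameters.

This paper proves the same theorem with two lemmas and a short closing argument. Three observations make this possible.

First, the differentiated Hamilton-Jacobi-Bellman (HJB) equation is a homogeneous linear system in which the unknown value of a detection does not appear. Started at a trial cutoff, the system produces a convex function. One application of the intermediate value theorem then selects the cutoff, with no need to distinguish low from intermediate crime rates.

Second, the same differentiated equation can be rearranged to show that the net gain from enforcement increases with the belief. This takes two inequalities and covers every regime.

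Third, the conditions at the cutoff reduce to an explicit equation linking the cutoff to the value at belief one. The verification argument already shows that this value is monotone and Lipschitz in the parameters. The comparative statics can then be read off the equation, without comparing differential equations.

**Related Literature.** The model and theorem are due to CKM, who build on Keller, Rady, and Cripps (2005). I also take from CKM the net-gain function, the boundary conditions at the cutoff, the formula for the value below it, and the idea of differentiating the HJB equation. Here the boundary conditions serve only as a guess that is then verified, and none of CKM's results is assumed. Verification through a martingale identity, and its use to bound the value of a perturbed problem, are standard in stochastic control. The contribution is the argument formed by the three observations above.

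The revision, Che, Kim, and Mierendorff (2026), states the same theorem. It also proceeds from necessary conditions to a construction and then a verification, with supporting proofs in an online appendix. I have consulted its statement and proof outline, but my detailed comparisons are with the 2024 text. I know of no proof of the theorem other than these authors'.

Experimentation with a changing hidden state is also studied by Keller and Rady (1999) and, for exponential bandits, by Khromenkova (2018). Related threshold questions arise in the search for a moving target; see Weber (1986) for continuous time and Li (2026) for discrete time. No result from these papers is used below.

## 2 Preliminaries

### 2.1 Setup

A hidden state $\omega_t\in\{L,H\}$ moves from $L$ to $H$ at rate $\rho_L>0$ and back at rate $\rho_H>0$. There is no crime in state $L$. In state $H$, crimes arrive at the exogenous rate $a:=\lambda x$, the product of an opportunity rate $\lambda$ and an offending probability $x$.

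A policymaker (PM) chooses $y_t\in[0,1]$ at flow cost $cy_t$ and discounts at rate $r>0$. A crime is detected and stopped with probability $y_t$, and otherwise causes a unit loss. As in CKM, I assume $a>c>0$ throughout. The *myopic cutoff* is $\hat p_M:=c/a\in(0,1)$.

**Prediction.** A *policy* is a process $(y_t)$ that is predictable with respect to the history of detections. Let $p_t$ be the posterior probability of $H$. Detections have intensity $ap_ty_t$ and send the belief to $1$. Between detections, $\dot p_t=f(p_t,y_t)$ for almost every $t$, where

$$
f(p,y):=h(p)-ap(1-p)y,\qquad h(p):=\rho_L(1-p)-\rho_Hp .
$$

Write $g(p):=f(p,1)$. For $p\in(0,1)$, the drift equals $ap(1-p)\,(z(p)-y)$, where

$$
z(p):=\frac{h(p)}{ap(1-p)}=\frac1a\left(\frac{\rho_L}{p}-\frac{\rho_H}{1-p}\right). \tag{1}
$$

The function $z$ decreases strictly from $+\infty$ to $-\infty$. Define $\pi_1<\pi_0$ by $z(\pi_1)=1$ and $z(\pi_0)=0$, so that $\pi_0=\rho_L/(\rho_L+\rho_H)$. On $[0,1]$, $g$ has the sign of $\pi_1-p$ and $h$ has the sign of $\pi_0-p$.

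**PM's payoff.** The expected flow loss is $ap_t-(ap_t-c)y_t$. No policy affects $\mathbb E[p_t]=\Pr(\omega_t=H)$. Minimizing the discounted loss is therefore equivalent to maximizing

$$
\mathbb E\int_0^\infty e^{-rt}(ap_t-c)\,y_t\,dt. \tag{2}
$$

### 2.2 Cutoff policies

A *cutoff policy* with cutoff $\hat p\in(0,1)$ sets

$$
y(p)=1\ \text{ for } p>\hat p,\qquad y(p)=0\ \text{ for } p<\hat p. \tag{3}
$$

**Admissibility.** The level $y(\hat p)$ must leave the belief path well defined. If $\hat p\notin[\pi_1,\pi_0]$, then $f(\hat p,y)$ has the same strict sign for every $y\in[0,1]$. The belief passes through $\hat p$ without spending time there, so any level is admissible.

If $\hat p\in[\pi_1,\pi_0]$, the drift under (3) points toward $\hat p$ from both sides. Once at $\hat p$, the belief must stay there until the next detection. The only admissible level is then $y(\hat p)=z(\hat p)$.

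## 3 Optimal Predictive Enforcement

Fix $r,\rho_L,\rho_H>0$. As in CKM, let

$$
\overline\lambda:=c+\frac{c\rho_H}{\rho_L-c}\ \text{ if } c<\rho_L,\qquad \overline\lambda:=\infty\ \text{ otherwise.} \tag{4}
$$

**Theorem 1 (CKM).** *For all $\lambda x>c>0$, there is a cutoff $\hat p\in(0,1)$ such that a policy is optimal if and only if it obeys (3) almost surely at almost every time. For each $c>0$, there is $\underline\lambda$ with $c<\underline\lambda<c/\pi_0<\overline\lambda$ such that:*

- *Case 1: if $\lambda x\le\underline\lambda$, then $\pi_0\le\hat p<\hat p_M$;*
- *Case 2: if $\lambda x\ge\overline\lambda$, then $\hat p=\hat p_M\le\pi_1$;*
- *Case 3: if $\underline\lambda<\lambda x<\overline\lambda$, then $\pi_1<\hat p<\min\{\pi_0,\hat p_M\}$.*

*At $\hat p$, any admissible level is optimal. This level is $z(\hat p)$ in Case 3. In Cases 1 and 2 it is arbitrary, except that admissibility selects $0$ when $\hat p=\pi_0$ and $1$ when $\hat p=\pi_1$.*

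*The cutoff is continuous in $(\lambda x,c)$, strictly decreasing in $\lambda x$, and strictly increasing in $c$. It equals $\pi_0$ at $\lambda x=\underline\lambda$, and it equals $\pi_1$ at $\lambda x=\overline\lambda<\infty$. Both $\underline\lambda$ and $\overline\lambda$ increase with $c$, strictly wherever they are finite.*

*Proof.* See Appendix A. □

The proof works with three functions derived from a candidate value function $V\in C^1[0,1]$. Let $R:=r+\rho_L+\rho_H$ and

$$
\begin{aligned}
M(p)&:=a\left[1+V(1)-V(p)-(1-p)V'(p)\right],\\
N(p)&:=RV'(p),\\
\Delta(p)&:=pM(p)-c .
\end{aligned}\tag{5}
$$

Here $M$ is the gross gain from a unit of enforcement in state $H$, including the value of the information it produces, and $\Delta$ is the expected net gain. The HJB equation for (2) is

$$
rV(p)=h(p)V'(p)+\max_{y\in[0,1]}y\Delta(p). \tag{6}
$$

Convexity of $V$ does not immediately give a cutoff. It makes $M$ decrease, so the two factors of $pM(p)$ move in opposite directions. The useful quantity is instead $N-zM$. Identity (8) below ties its sign to that of $\Delta'$, and on $[\pi_1,\pi_0]$ its two terms move it in the same direction.

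**Remark 1 (The boundary cases).** The 2024 statement calls the action at the cutoff arbitrary throughout Cases 1 and 2. The two exceptions above come from CKM's own admissibility requirement and are recorded in footnote 5 of the May 2026 revision.

## 4 Conclusion

The three regimes of Theorem 1 come from a single boundary condition, in which the belief-freezing level $z$ is truncated to $[0,1]$. Given that condition, convexity yields the cutoff form and a scalar equation yields the comparative statics. The argument concerns exogenous crime. CKM's equilibrium analysis of deterrence takes the theorem as an input and is not revisited here.

## References

Che, Y.-K., J. Kim, and K. Mierendorff (2024): "Predictive Enforcement," working paper, version of September 13, 2024.

——— (2026): "Data-Driven Monitoring and Deterrence in a Changing Environment," arXiv:2405.04764, version of May 15, 2026.

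Keller, G., and S. Rady (1999): "Optimal Experimentation in a Changing Environment," *Review of Economic Studies*, 66(3), 475–507.

Keller, G., S. Rady, and M. Cripps (2005): "Strategic Experimentation with Exponential Bandits," *Econometrica*, 73(1), 39–68.

Khromenkova, D. (2018): "Restless Strategic Experimentation," working paper.

Li, Y. (2026): "A Proof of Ross's Conjecture for Two-Site Moving-Target Search," arXiv:2608.09368.

Weber, R. R. (1986): "Optimal Search for a Randomly Moving Object," *Journal of Applied Probability*, 23(3), 708–717.

## A Proof of Theorem 1

### A.1 Preliminary Identities

Write $u^+:=\max\{u,0\}$ and $\zeta(p):=\min\{1,z(p)^+\}$. By (1), $\zeta$ is continuous and nonincreasing in both $p$ and $a$. It equals $1$ exactly when $p\le\pi_1$, and $0$ exactly when $p\ge\pi_0$.

Wherever $V$ is twice differentiable, (5) gives

$$
M'=-a(1-p)V'',\qquad \Delta'=M-ap(1-p)V''. \tag{7}
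$$

For a constant $y$, the derivative of $rV-hV'-y\Delta$ is $N-hV''-y\Delta'$. Using (7) to eliminate either $\Delta'$ or $V''$, we obtain, for $p\in(0,1)$,

$$
(rV-hV'-y\Delta)'\;=\;N-yM-f(p,y)V''\;=\;N-zM-(y-z)\Delta'. \tag{8}
$$

### A.2 Solution of the HJB Equation

**Lemma 1.** *There exist $\hat p\in(0,1)$ and a solution $V\in C^1[0,1]$ of (6) such that:*

*(i) $\hat p=\hat p_M$ if $\hat p_M\le\pi_1$, and $\pi_1<\hat p<\hat p_M$ otherwise;*

*(ii) $M(\hat p)=c/\hat p$ and $N(\hat p)=\zeta(\hat p)\,c/\hat p$;*

*(iii) $\Delta$ is strictly increasing on $[0,1]$, with $\Delta(\hat p)=0$.*

*Proof.* For a trial cutoff $q$, consider the following system on $[q,1]$, in which $m,n,v$ stand in for $M,N,V''$:

$$
\begin{gathered}
m'=-a(1-p)v,\qquad n'=Rv,\qquad n-m=gv,\\
m(q)=c/q,\qquad n(q)=\zeta(q)\,c/q .
\end{gathered}\tag{9}
$$

*Step 1: For some $q=\hat p$ satisfying (i), system (9) has a solution with $m(1)=a$. Moreover, $v\equiv0$ if $\hat p\le\pi_1$, and $v>0$ otherwise.*

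If $\hat p_M\le\pi_1$, take $q=\hat p_M$, $m\equiv n\equiv a$, and $v\equiv0$.

Otherwise, let $q\in(\pi_1,\hat p_M]$. Since $g<0$ on $[q,1]$, substituting $v=(n-m)/g$ makes (9) a nonsingular linear initial value problem. Its solution exists on $[q,1]$, and $m(1)$ depends continuously on $q$. The difference $m-n$ is positive at $q$ and satisfies

$$
(m-n)'=\frac{R+a(1-p)}{g}\,(m-n),
$$

so it stays positive. Hence $v>0$, $m$ strictly decreases, and $n$ strictly increases. It follows that

$$
\zeta(q)\,\frac cq=n(q)<n(1)<m(1)<m(q)=\frac cq .
$$

At $q=\hat p_M$, the upper bound equals $a$. As $q\downarrow\pi_1$, the lower bound tends to $c/\pi_1>a$. Thus $m(1)=a$ for some $q\in(\pi_1,\hat p_M)$.

*Step 2: There is a convex $V\in C^1[0,1]$ satisfying (ii), with $rV=hV'+\Delta$ on $[\hat p,1]$ and $rV=hV'$ on $[0,\hat p]$.*

On $[\hat p,1]$, define $V$ by $V'=n/R$ and $rV(\hat p)=h(\hat p)V'(\hat p)$. Then $N=n$ and $V''=v$. Also $M=m$, since the two functions have the same derivative by (7) and both equal $a$ at $1$. This gives (ii) and $\Delta(\hat p)=0$. The function $rV-hV'-\Delta$ vanishes at $\hat p$, and by (8) its derivative is $n-m-gv=0$. It therefore vanishes on $[\hat p,1]$.

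If $\hat p\ge\pi_0$, then $V'(\hat p)=V(\hat p)=0$, and we set $V\equiv0$ on $[0,\hat p]$. If $\hat p<\pi_0$, then $V(\hat p)>0$, and we set

$$
V(p)=V(\hat p)\left(\frac{h(\hat p)}{h(p)}\right)^{r/(\rho_L+\rho_H)}\quad\text{on }[0,\hat p].
$$

This is a positive multiple of a negative power of the positive, nonconstant affine function $h$, so $V''>0$. In both cases $rV=hV'$ on $[0,\hat p]$, and the one-sided derivatives at $\hat p$ agree. Thus $V$ is $C^1$ and convex.

*Step 3: $\Delta$ is strictly increasing.*

By convexity and (7), $N$ is nondecreasing and $M$ is nonincreasing, with $M\ge M(1)=a>0$. Hence $\zeta M$ is nonincreasing. On each side of $\hat p$, either $V''\equiv0$ or $V''>0$. On a side where $V''\equiv0$, (7) gives $\Delta'=M>0$.

On a side where $V''>0$, the function $N-\zeta M$ is strictly increasing, and by (ii) it vanishes at $\hat p$. By Step 2, the expression in (8) is zero with $y=1$ above $\hat p$ and with $y=0$ below it.

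- If the side is $(\hat p,1)$, then $\hat p>\pi_1$, so $z<1$ and $z\le\zeta$ there. Therefore
$$(1-z)\Delta'=N-zM\ \ge\ N-\zeta M>0 .$$
- If the side is $(0,\hat p)$, then $\hat p<\pi_0$, so $z>0$ and $z\ge\zeta$ there. Therefore
$$z\Delta'=zM-N\ \ge\ \zeta M-N>0 .$$

Thus $\Delta'>0$ on both sides. Since $\Delta$ is continuous, (iii) follows. Steps 2 and 3 together give $rV=hV'+\Delta^+$, which is (6). □

### A.3 Verification

Let $K(a,c)$ be the supremum of (2) when $p_0=1$.

**Lemma 2.** *Let $V$ and $\hat p$ be as in Lemma 1.*

*(i) $V$ is the value function, and a policy is optimal if and only if it obeys (3) almost surely at almost every time.*

*(ii) For all $\tilde a>\tilde c>0$,*
$$
K(\tilde a,\tilde c)-K(a,c)\le\frac{(\tilde a-a)^++(c-\tilde c)^+}{r}.
$$

*Proof.* Keep $V$, $M$, and $\Delta$ fixed. Take any policy in the model with parameters $(\tilde a,\tilde c)$, and let $J$ be its payoff from prior $p_0$. Apply the chain rule to $e^{-rt}V(p_t)$ between detections and add the jumps, which have intensity $\tilde ap_ty_t$. Since $V$, $V'$, and the intensity are bounded, we may take expectations and let the horizon go to infinity:

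$$
-V(p_0)=\mathbb E\int_0^\infty e^{-rt}\Big\{hV'-rV+\tilde ap_ty_t\big[V(1)-V-(1-p_t)V'\big]\Big\}dt ,
$$

where $h$, $V$, and $V'$ are evaluated at $p_t$. Adding $J$ to both sides and using (6) gives

$$
J-V(p_0)=\mathbb E\int_0^\infty e^{-rt}\Big\{y_t\Big[\frac{\tilde a}{a}\,p_tM(p_t)-\tilde c\Big]-\Delta(p_t)^+\Big\}dt. \tag{10}
$$

When $(\tilde a,\tilde c)=(a,c)$, the term in braces is $y_t\Delta(p_t)-\Delta(p_t)^+\le0$. By Lemma 1(iii), it vanishes exactly when (3) holds. Section 2.2 supplies an admissible policy satisfying (3), so (i) follows.

For (ii), note that $pM(p)=\Delta(p)+c$ increases from $0$ to $a$. The square bracket in (10) therefore exceeds $\Delta(p_t)$ by at most $(\tilde a-a)^++(c-\tilde c)^+$. The term in braces is then bounded above by the same amount. Set $p_0=1$ and take the supremum over policies. □

Part (i) shows that $V$ is unique, and hence so is the zero $\hat p=\hat p(a,c)$ of $\Delta$. Together with Section 2.2, it also gives the claims about the action at the cutoff.

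Part (ii) shows that $K$ is Lipschitz, nondecreasing in $a$, and nonincreasing in $c$. Directly from (2), we also have $0\le K\le(a-c)/r$.

### A.4 Comparative Statics and the Three Cases

*Step 1: $\hat p(a,c)$ is continuous, strictly decreasing in $a$, and strictly increasing in $c$.*

Since $V(1)=K$, the condition $M(\hat p)=c/\hat p$ reads

$$
1+K=\frac{c}{a\hat p}+V(\hat p)+(1-\hat p)V'(\hat p).
$$

Substitute $V(\hat p)=h(\hat p)V'(\hat p)/r$ and $V'(\hat p)=\zeta(\hat p)c/(R\hat p)$. Because $\zeta h=\zeta h^+$, the result is

$$
\frac{1+K(a,c)}{c}=\frac1{\hat p}\left[\frac1a+\frac{\zeta(\hat p)}{R}\left(1-\hat p+\frac{h(\hat p)^+}{r}\right)\right]. \tag{11}
$$

The right side is continuous and strictly decreasing in both $\hat p$ and $a$. The left side is continuous, nondecreasing in $a$, and strictly decreasing in $c$. Both monotonicity claims follow.

For continuity, replace $\hat p$ in (11) by $\hat p\pm\varepsilon$ for small $\varepsilon>0$. This gives two opposite strict inequalities, which persist at nearby parameters. The cutoff at those parameters therefore lies within $\varepsilon$ of $\hat p$.

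*Step 2: $\hat p_M\le\pi_1$ if and only if $a\ge\overline\lambda$, with equality in one exactly when there is equality in the other.*

By (1), $z(\hat p_M)=\rho_L/c-\rho_H/(a-c)$. Comparing this with $z(\pi_1)=1$ gives the claim. Formula (4) also shows that $\overline\lambda$ increases with $c$, strictly where finite, and that $\overline\lambda>c+c\rho_H/\rho_L=c/\pi_0$.

*Step 3: There is a unique $\underline\lambda\in(c,c/\pi_0)$ with $\hat p(\underline\lambda,c)=\pi_0$, and it is strictly increasing in $c$.*

By (11),

$$
\hat p\ \ge\ \frac{c}{a(1+K)}\ \ge\ \frac{c}{a\,\big(1+(a-c)/r\big)},
$$

so $\hat p\to1$ as $a\downarrow c$. At $a=c/\pi_0$ we have $\hat p_M=\pi_0>\pi_1$, so $\hat p<\pi_0$ by Lemma 1(i). Step 1 now gives existence and uniqueness.

If $c'>c$, then $\hat p(\underline\lambda(c'),c)<\hat p(\underline\lambda(c'),c')=\pi_0$. Hence $\underline\lambda(c')>\underline\lambda(c)$.

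It remains to collect the cases. For $a\ge\overline\lambda$, Step 2 and Lemma 1(i) give $\hat p=\hat p_M\le\pi_1$, which is Case 2. For $a<\overline\lambda$, they give $\pi_1<\hat p<\hat p_M$. By Steps 1 and 3, $\hat p\ge\pi_0$ exactly when $a\le\underline\lambda$, which separates Case 1 from Case 3. This completes the proof of Theorem 1. □
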